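# An Exact Condition for Pointwise Convergence in Probability of Dominated Averages to Imply Uniform Convergence

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consistency proofs usually need a criterion function to converge uniformly, while the available limit theorems treat one parameter value at a time. Generic uniform convergence theorems supply the missing step. Newey (1989, Theorem 1; see also 1991) proved that, on a compact set and with an equicontinuous limit, uniform convergence in probability is equivalent to pointwise convergence together with stochastic equicontinuity. Andrews (1992) extended this to totally bounded sets and to almost sure convergence, and Pötscher and Prucha (1994) compared the various equicontinuity concepts. Van der Vaart and Wellner (1996, Section 1.5) give a version with finite partitions in place of a metric.

These equivalences leave a question open. Stochastic equicontinuity concerns the joint law of the whole sample. To verify it without restricting dependence, one imposes continuity on a single summand. This is more than is needed, since pointwise convergence of an empirical distribution function to a continuous limit is always uniform. What exactly must be true of one summand for pointwise convergence to imply uniform convergence, whatever the dependence?

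This paper answers the question for averages of a Borel measurable summand that has a uniformly integrable envelope and is asymptotically centered and separable in mean. With identically distributed data and a fixed summand, these requirements reduce to an integrable envelope. Neither compactness nor continuity is assumed. The necessary and sufficient condition is that the summand and its negative can be bounded above by linear combinations of the summand's values at finitely many parameter points, up to a common remainder with small mean. More precisely, the smallest achievable mean of the remainder *equals* the largest limiting expected uniform error that is compatible with pointwise convergence. A truncated random function is an average of one term, and in this way Newey's theorem for metric parameter sets is recovered.

A second theorem is nonasymptotic. For a centered summand that is totally bounded in $L^1$ and has a suitably integrable envelope, it gives an exact formula for the largest expected uniform error allowed by a bound on the pointwise risk.

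The closest earlier converses concern uniformity classes. Billingsley and Topsøe (1967) characterize the classes over which weak convergence of measures is uniform. Stute (1976) and Topsøe (1977) do so for setwise convergence. Van Handel (2013) connects these classes, under separability, with bracketing and with random measures that converge on every measurable set. All of these results assume convergence for many functions outside the class of interest. So do the bracketing law of Blum (1955) and DeHardt (1971) and the uniform laws of Andrews (1987) and Pötscher and Prucha (1989). Here, as in Newey's paper, convergence is assumed only for the criterion itself, and the answer is different from bracketing.

Several ideas are borrowed. One-sided approximation by test functions is the method of Korovkin (1960). Optimization over random measures with a given mean is the persuasion problem of Kamenica and Gentzkow (2011). Dworczak and Kolotilin (2019) prove duality for that problem with a compact state space and an upper semicontinuous objective, including versions with moments and side constraints. Those hypotheses fail here, and we derive the duality we need from a theorem of Kellerer (1984).

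Section 2 states the two theorems. Section 3 specializes them to uniform laws of large numbers. Section 4 computes the worst-case error in two examples.

## 2. Uniform Convergence of Generic Averages

The parameter set $\Theta$ and all sample spaces are standard Borel spaces, and probability spaces are complete. Write $\nu f=\int f\,d\nu$ and $\|G\|=\sup_{\theta\in\Theta}|G(\theta)|$. For each $n$, let $P_n$ be a probability measure on a space $Z_n$, let $g_n$ be a real Borel function on $Z_n\times\Theta$, and put $g_{n\theta}=g_n(\cdot,\theta)$. Let $\mathcal M(P_n)$ be the class of random probability measures $\mu$ on $Z_n$ such that $E[\mu(A)]=P_n(A)$ for all Borel $A$. We study differences between a random criterion $\hat Q_n$ and a nonrandom target $\bar Q_n$ that have the form

$$G_n(\theta)=\hat Q_n(\theta)-\bar Q_n(\theta)=\mu_n g_{n\theta},\qquad \mu_n\in\mathcal M(P_n).\tag{2.1}$$

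The pair $(g_n,P_n)$ describes one summand, and $\mu_n$ carries the dependence. This form is general:

- For a sample average of $q_t(z_t,\theta)$, take $\mu_n$ to be the empirical measure of the pairs $(t,z_t)$.
- For a U-statistic, take the empirical measure of pairs of observations.
- For a smoother with nonnegative weights that sum to one, take the weighted empirical measure.
- For an arbitrary statistic, let $z$ be the entire sample and let $\mu_n$ be the point mass at it.

**Assumption 1:** (Regularity)

(a) $|g_{n\theta}|\le D_n$ for all $\theta$, where $D_n$ is real and Borel, and $\lim_{K\to\infty}\sup_nP_n[D_n1(D_n>K)]=0$.

(b) $P_ng_{n\theta}\to0$ for each $\theta$.

(c) $\Theta$ is separable under the pseudometric $\rho(\theta,\theta')=\limsup_nP_n|g_{n\theta}-g_{n\theta'}|$.

**Assumption 2:** (Pointwise Convergence) $G_n(\theta)=o_p(1)$ for each $\theta\in\Theta$.

Given (a), part (b) is necessary for Assumption 2. Part (c) is automatic if $\Theta$ is countable. It is also automatic if $(g_n,P_n)$ does not depend on $n$, because $L^1$ is then separable. The supremum $\|G_n\|$ is measurable, since its upper level sets, as sets of measures, are projections of Borel sets.

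Let $T=(\theta_1,\dots,\theta_J)$ be a finite list of parameter values, and let $M>0$. Call a $P_n$-integrable Borel function $\Delta:Z_n\to(-\infty,\infty]$ a *$(T,M)$-remainder* if, for every $\theta\in\Theta$ and $s\in\{-1,1\}$, there is $c\in[-M,M]^J$ such that

$$s\,g_n(z,\theta)\le\sum_{j=1}^Jc_j\,g_n(z,\theta_j)+\Delta(z)\qquad\text{for all }z\in Z_n.\tag{2.2}$$

Let $R_n(T,M)$ be the infimum of $P_n\Delta$ over such remainders, and define

$$\delta=\inf_{T,M}\ \limsup_{n\to\infty}R_n(T,M).\tag{2.3}$$

Under Assumption 1, $\delta$ is finite because $D_n$ is a remainder. Integrating (2.2) shows that $\delta\ge0$. The condition that replaces stochastic equicontinuity is the following.

**Assumption 3:** (Linear Majorization) $\delta=0$.

As in Newey's condition, one remainder serves all $\theta$. But $\theta$ is compared with a linear combination of test values and not with a nearby point, and the two signs may use unrelated combinations.

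**Theorem 1:** *Suppose Assumption 1 holds. Then*

$$\max\ \limsup_{n\to\infty}E\|G_n\|=\delta,\tag{2.4}$$

*where the maximum is over all sequences $\mu_n\in\mathcal M(P_n)$ that satisfy Assumption 2. It is attained with each $\mu_n$ the empirical measure of a finite sample, not necessarily of size $n$, whose members have law $P_n$. Moreover, the following are equivalent:*

*(i) Assumption 3 holds.*

*(ii) For every sequence $\mu_n\in\mathcal M(P_n)$, $\|G_n\|=o_p(1)$ if and only if Assumption 2 holds.*

All proofs are in the Appendix.

Assumption 3 is therefore the weakest condition on the summand under which pointwise convergence suffices. It involves neither the joint law of the data nor the convergence of anything random. Its necessity is a statement about the worst dependence structure. Particular data, such as independent data, may obey a uniform law without it.

To compare Theorem 1 with Newey's result, recall his condition of *uniform stochastic equicontinuity*. For each $\varepsilon>0$ there must be random variables $\Delta_n$ with $\limsup_n\operatorname{Prob}(|\Delta_n|>\varepsilon)<\varepsilon$, and each $\theta$ must have an open neighborhood on which $\sup_{\theta'}|\hat Q_n(\theta')-\hat Q_n(\theta)|\le\Delta_n$ with probability tending to one.

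**Corollary 2.1:** *Let $\hat Q_n-\bar Q_n$ be a Borel function of $\theta$ and of a sample with law $P_n$, and let $g_n$ be this function truncated to $[-1,1]$. Then $\|\hat Q_n-\bar Q_n\|=o_p(1)$ if and only if $\hat Q_n-\bar Q_n$ converges to zero in probability pointwise and Assumption 3 holds. If $\Theta$ is a compact metric space and $\bar Q_n$ is equicontinuous, then uniform stochastic equicontinuity implies Assumption 3, with each $c$ equal to plus or minus a unit vector.*

Newey's setting is included by taking the sample to be the continuous path $\hat Q_n$. Unit vectors also suffice whenever $\Theta$ can be split into finitely many cells over which the largest oscillation of the summand has small mean. This covers the termwise continuity conditions of Newey (1989) and Andrews (1992). Sections 3 and 4 give discontinuous summands that satisfy Assumption 3.

Assumption 1(c) cannot be deleted from Theorem 1. Let $\Theta=[0,1]$, let $z$ be a fair sign, and let $g_n(z,\theta)=z1(\theta\in C_n)$. Here $C_n$ runs, infinitely often, through all finite unions of rational open intervals in $[0,1]$ with total length at least $1/2$. Every average has the form $G_n=\sigma_n1_{C_n}$. Integrating over $\theta$ shows that Assumption 2 forces $E|\sigma_n|\to0$, so (ii) holds. Yet any $T$ is missed by infinitely many $C_n$, so $\delta=1$.

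The same approach gives an exact bound at a fixed sample size. Drop the subscript $n$, and suppose that $Pg_\theta=0$ and $|g_\theta|\le D$ for all $\theta$. Let $\phi:\mathbb R\to[0,\infty)$ be an even convex loss with $\phi(0)=0$ and $P[D+\phi(D)]<\infty$. Its conjugate is $\phi^*(c)=\sup_x\{cx-\phi(x)\}$. For $v>0$, the largest expected uniform error that is compatible with pointwise risk $v$ is

$$W(v)=\sup\Big\{E\|G\|:\ G(\theta)=\mu g_\theta,\ \ \mu\in\mathcal M(P),\ \ \sup_\theta E\phi(G(\theta))\le v\Big\}.$$

**Theorem 2:** *Suppose, in addition, that $\{g_\theta\}$ is totally bounded in $L^1(P)$. Then for every $v>0$,*

$$W(v)=\inf\Big\{P\Delta+v\sum_{j=1}^J\lambda_j\Big\}.\tag{2.5}$$

*The infimum is over finite lists $\theta_1,\dots,\theta_J$, weights $\lambda_j>0$, and integrable Borel functions $\Delta:Z\to(-\infty,\infty]$ with the following property. For every $\theta$ and $s\in\{-1,1\}$ there is $c\in\mathbb R^J$, with every $\phi^*(c_j)$ finite, such that*

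$$s\,g(z,\theta)\le\sum_{j=1}^J\lambda_j\big[c_j\,g(z,\theta_j)-\phi^*(c_j)\big]+\Delta(z)\qquad\text{for all }z.\tag{2.6}$$

Thus no argument that uses only the law of the summand and the pointwise risk bound can improve on linear majorization, even by a constant factor. Corollary 3.1 shows that total boundedness holds whenever pointwise convergence always implies uniform convergence.

## 3. Weak Uniform Laws under Arbitrary Dependence

Let $z_1,z_2,\dots$ each have law $P$, with no restriction on their joint law. Throughout this section $q(z,\theta)$ is Borel, and $\sup_\theta|q(z,\theta)|$ is bounded by a real, $P$-integrable Borel function. Put $q_\theta=q(\cdot,\theta)$ and

$$\hat Q_n(\theta)=\frac1n\sum_{t=1}^nq(z_t,\theta),\qquad \bar Q(\theta)=Pq_\theta,\qquad g_\theta=q_\theta-\bar Q(\theta).$$

Then Assumption 1 holds, and $\delta$ depends only on $(q,P)$. Say that $(q,P)$ has the *transfer property* if $\|\hat Q_n-\bar Q\|=o_p(1)$ for every such data sequence that satisfies Assumption 2. The first result shows that the worst case in Theorem 1 is realized by the successive averages of a single sequence.

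**Corollary 3.1:** *The maximum of $\limsup_nE\|\hat Q_n-\bar Q\|$, over sequences with marginal law $P$ that satisfy Assumption 2, is $\delta$. Hence $(q,P)$ has the transfer property if and only if $\delta=0$. In that case $\{g_\theta\}$ is totally bounded in $L^1(P)$.*

The extremal sequence need not be stationary. The last assertion identifies a form of compactness that no such uniform law can avoid.

The second result gives a way to check Assumption 3. A class has *finite bracketing numbers* if, for each $\varepsilon>0$, it is covered by finitely many pointwise intervals $[l,u]$ with integrable endpoints and $P(u-l)\le\varepsilon$.

**Corollary 3.2:** *Suppose that $\{q_\theta\}$ has finite bracketing numbers and that, together with the constants, it spans a dense subspace of $L^1(P)$. Then $(q,P)$ has the transfer property.*

For example, take $q(z,\theta)=1(|z-\theta|\le1)$ with $z,\theta\in\mathbb R^k$ and $P$ absolutely continuous. Brackets are given by slightly smaller and larger balls, together with one bracket for distant $\theta$. The span is dense because the Fourier transform of a ball is nonzero on a dense set. This summand is neither continuous nor monotone in $\theta$, and no law of large numbers has been assumed for the brackets.

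For conditional moment functions, the necessity half of Theorem 1 shows that the classical hypotheses cannot be relaxed.

**Corollary 3.3:** *Let $z=(u,x)$ and $q(z,\theta)=uf(x,\theta)$, where $u$ is real and integrable, $E[u\mid x]=0$, and $\operatorname{Prob}(u\ne0\mid x)>0$ almost surely. Suppose that $f$ is Borel and $|f(x,\theta)|\le F(x)$, with $F$ real and Borel and $E[|u|F(x)]<\infty$. Then $(q,P)$ has the transfer property if and only if there is a totally bounded pseudometric on $\Theta$ under which $f(x,\cdot)$ is uniformly continuous for almost every $x$.*

Passing to the completion gives a compact parameter set and a continuous summand, which is the traditional setting.

The last result shows that $W$ is nearly attained by samples of a prescribed size.

**Corollary 3.4:** *Let $\phi(x)=x^2$, let the envelope be square integrable, and put $\sigma^2=\sup_\theta Pg_\theta^2$. Define $W_n(v)$ as $W(v)$, but with $\mu$ restricted to empirical measures of $n$ exchangeable observations with law $P$. Then for $v>\sigma^2/n$,*

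$$\Big(1-\frac{\sigma^2}{nv}\Big)W(v)\le W_n(v)\le W(v).$$

## 4. Examples

The first example is the marked empirical process, which appears in threshold regression and in specification tests.

**Corollary 4.1:** *Let $z=(y,x)\in\mathbb R^2$, where $E|y|<\infty$ and the law of $x$ has no atoms. Let $q(z,\theta)=y1(x\le\theta)$ and $\Theta=[-\infty,\infty]$. Then*

$$\delta=\tfrac12\big(E|y|-E\big|E[y\mid x]\big|\big).$$

The transfer property therefore holds exactly when, for almost every $x$, the conditional law of $y$ is carried by $[0,\infty)$ or by $(-\infty,0]$. The sign may depend on $x$ in any measurable way. The case $y=1$ is Pólya's theorem in probability. The class always has finite bracketing numbers, so bracketing alone does not imply the transfer property.

The second example is the distribution function in $k$ dimensions. Suppose that $P$ has a bounded density on the unit cube and that the pointwise errors are at most $a$ in $L^p$. Comparing each point with its neighbors on a grid bounds the expected uniform error by a multiple of $a^{p/(p+k)}$. This exponent also appears in the discrepancy inequality of Niederreiter, Tichy and Turnwald (1990). Linear combinations remove the dimension from the exponent.

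**Corollary 4.2:** *Let $P$ have a density bounded by $B$ on $[0,1]^k$. Let $q(z,\theta)=1(z\le\theta)$, with the inequality taken coordinatewise and $\Theta=\mathbb R^k$. Let $\phi(x)=|x|^p$ with $1\le p<\infty$. There is $C=C(k,p,B)$ such that, for $0<a\le1/2$,*

$$W(a^p)\le C\big[a\,(\log(1/a))^{k-1}\big]^{p/(p+1)}.$$

*If $P$ is uniform, the reverse inequality holds with $C$ replaced by $1/C$.*

Take $p=2$, and suppose that the empirical distribution function has mean squared error at most $1/n$ at each point, with $n\ge4$. Its expected uniform error is then at most a constant times $n^{-1/3}(\log n)^{2(k-1)/3}$, whatever the dependence. For uniform $P$, Corollary 3.4 shows that exchangeable samples of size $n$ attain this order.

## Appendix

We use two published results.

*Kellerer (1984, Proposition 2.3 and Theorem 2.14).* Let $P$ be a probability measure on a Polish space $Z$. Let $f:Z^N\to\mathbb R$ be bounded, with $\{f>r\}$ analytic for every $r$. Then the supremum of $\int f\,d\pi$, over laws $\pi$ with all marginals $P$, equals the infimum of $\sum_tPu_t$ over integrable Borel functions $u_t:Z\to(-\infty,\infty]$ such that $f(z_1,\dots,z_N)\le\sum_tu_t(z_t)$ everywhere.

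*Komlós (1967).* A bounded sequence in $L^1(P)$ has a subsequence whose Cesàro means converge almost everywhere.

The use of convex combinations to pass to the limit in dual problems is familiar from transport theory; see Beiglböck and Schachermayer (2011).

**Lemma A.1:** *Let $g$ be Borel, with $|g_\theta|\le D$ for a real integrable Borel $D$, and let $h=(g_{\theta_1},\dots,g_{\theta_J})$. Let $\psi:\mathbb R^J\to[0,\infty)$ be convex, with conjugate $\psi^*$ and with $P\psi(h)<\infty$. Write $\|\mu g\|=\sup_\theta|\mu g_\theta|$. The following numbers are equal:*

- *$S$, the supremum of $E[\|\mu g\|-\psi(\mu h)]$ over $\mu\in\mathcal M(P)$;*
- *$S_0$, the same supremum over empirical measures of finite samples whose members have law $P$;*
- *$I$, the infimum of $P\Delta$ over integrable Borel $\Delta:Z\to(-\infty,\infty]$ such that, for every $\theta$ and $s\in\{-1,1\}$, some $c\in\mathbb R^J$ with $\psi^*(c)<\infty$ satisfies*

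$$sg_\theta\le c\cdot h-\psi^*(c)+\Delta\quad\text{on }Z.\tag{A.1}$$

**Proof:** Clearly $S_0\le S$, and both are finite. Suppose that $\Delta$ satisfies (A.1). On the almost sure event $\mu(D+|\Delta|)<\infty$, integration gives

$$s\mu g_\theta\le c\cdot\mu h-\psi^*(c)+\mu\Delta\le\psi(\mu h)+\mu\Delta$$

for all $\theta$ and $s$. Hence $S\le I$. It remains to show that $I\le S_0$.

*Step 1: samples of one size.* For a finitely supported probability measure $\nu$, put

$$V(\nu)=\|\nu g\|-\psi(\nu h)+\nu\psi(h).$$

By Jensen's inequality, $V\ge0$. For $m\ge1$ and $N=m!$, let $f_m(z_1,\dots,z_N)$ be the minimum of $m$ and the value of $V$ at the empirical measure of $z_1,\dots,z_N$. This function is bounded and symmetric. Its upper level sets are projections of Borel subsets of $Z^N\times\Theta$, so they are analytic. Its integral under any law with marginals $P$ is at most $A=S_0+P\psi(h)$.

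Kellerer's theorem gives $u_1,\dots,u_N$ with $f_m\le\sum_tu_t(z_t)$ and $\sum_tPu_t\le A+1/m$. Put $b_m=\sum_tu_t$. Averaging the inequality over the cyclic shifts of $(z_1,\dots,z_N)$ gives

$$\frac1N\sum_{t=1}^Nb_m(z_t)\ge f_m(z_1,\dots,z_N),\qquad Pb_m\le A+\frac1m.\tag{A.2}$$

Taking all the $z_t$ equal shows that $b_m\ge0$.

*Step 2: all sizes at once.* By Komlós's theorem, the Cesàro means $\bar b_l$ of some subsequence of $(b_m)$ converge almost everywhere. Define $b=\limsup_l\bar b_l$ at every point of $Z$. Fatou's lemma gives $Pb\le A$.

Let $\nu$ have finite support and rational weights. For all large $m$, it is the empirical measure of $m!$ points and $V(\nu)\le m$. So (A.2) gives $\nu b_m\ge V(\nu)$ for all large $m$. Since the support is finite,

$$\nu b\ge\limsup_l\nu\bar b_l\ge V(\nu).$$

Put $\Delta=b-\psi(h)$ and $Z'=\{b<\infty\}$. Then $P\Delta\le S_0$, and

$$s\nu g_\theta-\nu\Delta\le\psi(\nu h)\tag{A.3}$$

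for all $\theta$ and $s$ and all such $\nu$ supported in $Z'$. By continuity in the weights, (A.3) holds for every finitely supported probability measure on $Z'$.

*Step 3: the coefficients.* Fix $\theta$ and $s$. By (A.3), the convex hull of

$$\{(h(z),\ sg_\theta(z)-\Delta(z)):z\in Z'\}\subset\mathbb R^J\times\mathbb R$$

is disjoint from the open convex set $\{(x,y):y>\psi(x)\}$. A hyperplane separates the two sets. It is not vertical, because the open set projects onto all of $\mathbb R^J$. So there are $c$ and $\gamma$ with $sg_\theta-\Delta\le c\cdot h+\gamma$ on $Z'$ and $c\cdot x+\gamma\le\psi(x)$ for all $x$. The second inequality says that $\gamma\le-\psi^*(c)$. Thus (A.1) holds on $Z'$. It also holds off $Z'$, where $\Delta=\infty$. Hence $I\le S_0$. ∎

**Proof of Theorem 1:** We have $\|G_n\|\le\mu_nD_n$ and $E(\mu_nD_n-K)^+\le P_n(D_n-K)^+$. So $\|G_n\|$ is uniformly integrable. Convergence to zero in probability is therefore equivalent to convergence in mean, both for $\|G_n\|$ and for each $G_n(\theta)$.

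Apply Lemma A.1 with $\psi(x)=M\sum_j|x_j|$, whose conjugate is zero on $[-M,M]^J$ and infinite elsewhere. This gives

$$R_n(T,M)=\sup_{\mu_n\in\mathcal M(P_n)}\Big\{E\|G_n\|-M\sum_{j=1}^JE|G_n(\theta_j)|\Big\},\tag{A.4}$$

and the supremum may be restricted to empirical measures. Under Assumption 2 it follows that $\limsup_nE\|G_n\|\le\limsup_nR_n(T,M)$ for all $T$ and $M$. Hence $\limsup_nE\|G_n\|\le\delta$.

For attainment, let $\theta_1,\theta_2,\dots$ be $\rho$-dense, and let $T_J=(\theta_1,\dots,\theta_J)$. By (2.3) there are $n_1<n_2<\cdots$ with $R_{n_J}(T_J,J)>\delta-1/J$. By (A.4) we can choose empirical measures $\mu_{n_J}$ with

$$E\|G_{n_J}\|-J\sum_{j\le J}E|G_{n_J}(\theta_j)|>\delta-\frac1J.$$

Since $\delta\ge0$, this implies

$$E\|G_{n_J}\|>\delta-\frac1J,\qquad\sum_{j\le J}E|G_{n_J}(\theta_j)|\le\frac{1+\sup_nP_nD_n}{J}.$$

For every other $n$, let $\mu_n$ be the empirical measure of $n$ independent draws from $P_n$. For these $n$, truncation at $D_n\le K$ gives

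$$E|G_n(\theta)|\le Kn^{-1/2}+2P_n[D_n1(D_n>K)]+|P_ng_{n\theta}|.$$

By Assumption 1(a) and (b), $E|G_n(\theta_j)|\to0$ along the full sequence, for each $j$. For any $\theta$,

$$E|G_n(\theta)|\le E|G_n(\theta_j)|+P_n|g_{n\theta}-g_{n\theta_j}|.$$

Therefore $\limsup_nE|G_n(\theta)|\le\inf_j\rho(\theta,\theta_j)=0$. So Assumption 2 holds and $\limsup_nE\|G_n\|\ge\delta$, which proves (2.4).

Uniform convergence always implies Assumption 2. The equivalence of (i) and (ii) now follows from (2.4) and uniform integrability. ∎

**Proof of Corollary 2.1:** Truncation affects neither pointwise nor uniform convergence to zero in probability. Pointwise convergence gives Assumption 1, with $D_n=1$ and $\rho=0$. Sufficiency is then Theorem 1, with $\mu_n$ the point mass at the sample.

Each supremum below is bounded and universally measurable, so it has a Borel majorant with the same integral, which we use in its place. If convergence is uniform, then $c=0$ and $\Delta=\sup_\theta|g_{n\theta}|$ show that $\delta=0$.

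For the last assertion, fix $\varepsilon>0$. Shrink the neighborhood of each $\theta$ so that $|\bar Q_n(\theta')-\bar Q_n(\theta)|\le\varepsilon$ on it for all $n$. Take a finite subcover by such neighborhoods $\mathcal N_1,\dots,\mathcal N_J$, of points $\theta_1,\dots,\theta_J$. The function

$$\Delta=\max_j\sup_{\theta\in\mathcal N_j}|g_{n\theta}-g_{n\theta_j}|$$

satisfies (2.2), with $c$ equal to $s$ times a unit vector. It is at most $2$, and $\limsup_nP_n(\Delta>2\varepsilon)\le\varepsilon$. Hence $\delta\le4\varepsilon$. ∎

**Proof of Theorem 2:** For $\psi(x)=\sum_j\lambda_j\phi(x_j)$ we have $\psi^*(\lambda_1c_1,\dots,\lambda_Jc_J)=\sum_j\lambda_j\phi^*(c_j)$. So (2.6) is (A.1), and Lemma A.1 shows that $W(v)$ is at most the infimum in (2.5).

For the reverse inequality, first note that

$$W(v)\ge\frac v{v'}W(v')\qquad(0<v<v').\tag{A.5}$$

Indeed, a measure $\mu$ that is feasible at level $v'$ can be kept with probability $v/v'$ and otherwise replaced by $P$, for which $G=0$. This step does not use total boundedness.

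Let $L_K$ be the Lipschitz constant of $\phi$ on $[-K,K]$. On the event $\mu D\le K$,

$$\phi(G(\theta))\le\phi(G(\theta'))+L_K\,\mu|g_\theta-g_{\theta'}|.$$

On its complement, use $\phi(G(\theta))\le\mu\phi(D)\le L+\mu(\phi(D)-L)^+$, which holds for any $L>0$. By Markov's inequality,

$$E\phi(G(\theta))\le E\phi(G(\theta'))+L_KP|g_\theta-g_{\theta'}|+P(\phi(D)-L)^++L\,PD/K.$$

Fix $\eta>0$. Choose $L$, then $K$, and then a sufficiently fine finite $L^1$ net $\theta_1,\dots,\theta_J$. We obtain, for every $\mu\in\mathcal M(P)$,

$$\sup_\theta E\phi(G(\theta))\le\max_jE\phi(G(\theta_j))+\eta.$$

Let $W'$ be the supremum of $E\|G\|$ subject only to $E\phi(G(\theta_j))\le v$ for $j\le J$. By (A.5), $W'\le W(v+\eta)\le(1+\eta/v)W(v)$.

The vectors $(E\|G\|,E\phi(G(\theta_1)),\dots,E\phi(G(\theta_J)))$ form a bounded set. It is convex, because laws of $\mu$ can be mixed. It contains the origin, where all $J$ constraints are slack. The Lagrange multiplier theorem therefore gives $\lambda_j\ge0$ with

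$$W'=v\sum_j\lambda_j+\sup_{\mu\in\mathcal M(P)}E\Big[\|G\|-\sum_j\lambda_j\phi(G(\theta_j))\Big].$$

Adding $\eta/(vJ)$ to each $\lambda_j$ makes the weights positive and raises the right side by at most $\eta$. By Lemma A.1, the infimum in (2.5) is then at most $(1+\eta/v)W(v)+\eta$. Let $\eta\to0$. ∎

**Proof of Corollary 3.1:** The upper bound follows from Theorem 1. That theorem, after passage to a subsequence, also gives samples $Y^i$ of sizes $N_i$ with marginals $P$. Their averages $H_i$ of $g$ satisfy $E|H_i(\theta)|\to0$ for each $\theta$, and $E\|H_i\|\to\delta$.

Take the $Y^i$ independent. Form a sequence by writing $Y^1$ down $r_1$ times, then $Y^2$ down $r_2$ times, and so on. Put $L_0=0$ and $L_i=\sum_{l\le i}r_lN_l$. Choose the $r_i$ successively so that $L_i\ge i\max(L_{i-1},N_{i+1})$.

If $L_i<n\le L_{i+1}$, the first $n$ observations consist of complete copies of $Y^i$ and $Y^{i+1}$ and at most $L_{i-1}+N_{i+1}$ other terms. With $D$ an integrable envelope of $g$, it follows that

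$$E|G_n(\theta)|\le\max\{E|H_i(\theta)|,\ E|H_{i+1}(\theta)|\}+2PD/i.$$

So Assumption 2 holds. At $n=L_i$ we have $E\|G_n\|\ge(1-1/i)E\|H_i\|-PD/i$, and the right side tends to $\delta$. This proves the first assertion. The second follows by uniform integrability.

Finally, suppose that $\Delta$ is a $(T,M)$-remainder with $P\Delta<\varepsilon$. For each $\theta$, the function $\sum_jc_jg_{\theta_j}+\Delta-g_\theta$ given by (2.2) with $s=1$ is nonnegative and has mean $P\Delta$. So $g_\theta$ lies within $\varepsilon$ of the compact subset $\{\sum_jc_jg_{\theta_j}+\Delta:c\in[-M,M]^J\}$ of $L^1(P)$. If $\delta=0$, this gives total boundedness. ∎

**Proof of Corollary 3.2:** If $l\le q_\theta\le u$ and $P(u-l)\le\varepsilon$, then

$$g_\theta\le(u-Pu)+\varepsilon,\qquad -g_\theta\le(Pl-l)+\varepsilon.$$

So there are mean-zero functions $b_1,\dots,b_m$ such that each $sg_\theta$ is at most some $b_i+\varepsilon$. The span of the $g_\theta$ is dense among the mean-zero functions. Choose $v_i$ in this span with $P|b_i-v_i|\le\varepsilon/m$. Let $T$ list the parameter values used in $v_1,\dots,v_m$, and let $M$ bound the coefficients. Then $\Delta=\varepsilon+\sum_i|b_i-v_i|$ is a $(T,M)$-remainder with $P\Delta\le2\varepsilon$. Apply Corollary 3.1. ∎

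**Proof of Corollary 3.3:** Here $\bar Q=0$, so $g=q$.

Suppose that such a pseudometric $d$ exists. Let $\Theta_0$ be countable and dense, and let $\mathcal N$ be a Borel null set outside which $f(x,\cdot)$ is uniformly continuous. Define

$$\Delta_r=|u|\sup\{|f(x,\theta)-f(x,\theta')|:\theta,\theta'\in\Theta_0,\ d(\theta,\theta')<r\}$$

for $x\notin\mathcal N$, and $\Delta_r=2|u|F(x)$ otherwise. If $T\subset\Theta_0$ is a finite $r/2$-net, then $\Delta_r$ is a $(T,1)$-remainder. By dominated convergence $P\Delta_r\to0$ as $r\to0$. So $\delta=0$.

Conversely, suppose that $\delta=0$, and let $\Delta$ be a $(T,M)$-remainder with $P\Delta<\varepsilon$. Let $c(\theta)$ be a coefficient vector for $\theta$ and $s=1$, and put

$$e_\theta(x)=f(x,\theta)-\sum_jc_j(\theta)f(x,\theta_j).$$

Then $ue_\theta(x)\le\Delta(u,x)$ for all $u$, $x$ and $\theta$. Fix a regular conditional law of $u$ given $x$. Outside one null set of $x$, the conditional mean $\bar\Delta(x)$ of $\Delta$ is finite, and $m(x)=E[u^+\mid x]=E[u^-\mid x]$ is finite and positive.

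Integrate the inequality for $\theta$ over $u>0$ and the inequality for $\theta'$ over $u\le0$, and add. This gives $m(e_\theta-e_{\theta'})\le\bar\Delta$. By symmetry in $\theta$ and $\theta'$,

$$m(x)|f(x,\theta)-f(x,\theta')|\le\bar\Delta(x)+m(x)F(x)\sum_j|c_j(\theta)-c_j(\theta')|.$$

Split $[-M,M]^J$ into finitely many sets of $\ell^1$ diameter at most $\varepsilon$. The map $c(\cdot)$ induces a finite partition of $\Theta$. Within each cell the left side above is at most $B_\varepsilon=\bar\Delta+\varepsilon mF$. This bound is nonnegative and has mean at most $\varepsilon(1+E[|u|F])$.

Do this for $\varepsilon=2^{-l}$, $l\ge1$. The means are summable, so $B_{2^{-l}}\to0$ almost surely. Let $d(\theta,\theta')=2^{-l}$ if the $l$th partition is the first to separate $\theta$ and $\theta'$, and let $d(\theta,\theta')=0$ if none does. This is a totally bounded pseudometric. Since $m(x)>0$, the function $f(x,\cdot)$ is uniformly continuous under $d$ for almost every $x$. ∎

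**Proof of Corollary 3.4:** The upper bound is immediate. For the lower bound, let $\mu$ be feasible for $W(v-\sigma^2/n)$. Given $\mu$, draw $n$ independent observations from $\mu$. They are exchangeable with marginal law $P$. Their average $G_n$ has conditional mean $G$ and satisfies

$$EG_n(\theta)^2\le EG(\theta)^2+\sigma^2/n\le v.$$

By Jensen's inequality, $E\|G_n\|\ge E\|G\|$. Hence $W_n(v)\ge W(v-\sigma^2/n)$, and (A.5) completes the proof. ∎

**Proof of Corollary 4.1:** Let $\nu^\pm(A)=E[y^\pm1(x\in A)]$, and let $\nu$ be the minimum of the measures $\nu^+$ and $\nu^-$. Its total mass is

$$\kappa=E\min\{E[y^+\mid x],\ E[y^-\mid x]\}=\tfrac12\big(E|y|-E\big|E[y\mid x]\big|\big).$$

*Upper bound.* Choose $-\infty=\theta_0<\dots<\theta_J=\infty$ so that the intervals $I_j=(\theta_{j-1},\theta_j]$ satisfy

$$(\nu^++\nu^-)(I_j)\le\varepsilon,\qquad\sum_j\min\{\nu^+(I_j),\nu^-(I_j)\}\le\kappa+\varepsilon.$$

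The first requirement can be met because $x$ has no atoms. The second can be met by martingale convergence along refining interval partitions that generate the Borel sets.

Write $b_j^\pm=y^\pm1(x\in I_j)$. For $\theta\in[\theta_{j-1},\theta_j]$,

$$-b_j^-\le q_\theta-q_{\theta_{j-1}}\le b_j^+,\qquad -b_j^+\le q_\theta-q_{\theta_j}\le b_j^-.$$

Let $b_j$ be whichever of $b_j^+$ and $b_j^-$ has the smaller mean. For either sign $s$, one of the two endpoints $\theta'$ satisfies $s(q_\theta-q_{\theta'})\le b_j$. Also $|\bar Q(\theta)-\bar Q(\theta')|\le\varepsilon$. Thus $\varepsilon+\sum_jb_j$ is a remainder, and $\delta\le\kappa+2\varepsilon$.

*Lower bound.* Suppose that $\kappa>0$. Let $P^\pm$ have density $1(\pm y>0)\,(d\nu/d\nu^\pm)(x)$ with respect to $P$, with the derivatives chosen in $[0,1]$. Then $P^0=P-P^+-P^-$ is a nonnegative measure, and

$$P^\pm[y1(x\in A)]=\pm\nu(A),\qquad P^0q_\theta=\bar Q(\theta).$$

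Split the line into consecutive intervals $I_1,\dots,I_{2K}$, each of $\nu$-mass $\kappa/(2K)$. Pair the indices as $\{1,2\},\{3,4\},\dots$, and let $j'$ be the partner of $j$. Let $S_j$ be the restriction of $P^+$ to $\{x\in I_j\}$ plus the restriction of $P^-$ to $\{x\in I_{j'}\}$. Let $m_j>0$ be its mass, and let $m=\sum_jm_j$.

With probability $m_j/m$, set $\mu=P^0+(m/m_j)S_j$. Then $\mu\in\mathcal M(P)$, and on this event

$$G(\theta)=\frac m{m_j}\big[\nu(I_j\cap(-\infty,\theta])-\nu(I_{j'}\cap(-\infty,\theta])\big],\qquad\|G\|=\frac m{m_j}\,\frac\kappa{2K}.$$

Hence $E\|G\|=\kappa$. For each $\theta$, at most two values of $j$ give $G(\theta)\ne0$, so $E|G(\theta)|\le\kappa/K$. Let $K\to\infty$. Theorem 1 gives $\delta\ge\kappa$. ∎

**Proof of Corollary 4.2:** Constants $C$ depend only on $k$, $p$ and $B$. We use dyadic decompositions of the kind that are standard in discrepancy theory. For $j\in\{0,1,\dots\}^k$ write $|j|=\sum_ij_i$. There are at most $(l+1)^{k-1}$ indices with $|j|=l$. Write $\partial=\partial_1\cdots\partial_k$, and put

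$$a_m=2^{-m(1+1/p)}(m+1)^{(k-1)/p},\qquad b_m=2^{-m}(m+1)^{k-1}=\big[a_m(m+1)^{k-1}\big]^{p/(p+1)}.$$

Let $m$ be the first integer with $a_m\le a$. Since $a_0=1$ and $a_{m}\ge a_{m-1}/4$, we have $a/4<a_m\le a$. Also $m+1$ is of the order of $\log(1/a)$. So $b_m$ is of the order of the asserted bound.

*Upper bound.* Let $\eta(u)=0$ for $u\le1/2$, let $\eta(u)=1$ for $u\ge1$, and let $\eta$ be linear in between. For $l\ge0$ put $\psi_l(u)=\eta(2^lu)-\eta(2^{l-1}u)$. Then $0\le\psi_l\le1$ and $|\psi_l'|\le2^{l+1}$. The function $\psi_l$ vanishes outside $(2^{-l-1},2^{1-l})$, and $\sum_l\psi_l(u)=1(u>0)$ for $u\le1$.

It suffices to bound $G(\theta)$ for $\theta\in[0,1]^k$. Such a point splits the cube into $2^k$ orthants $O_\sigma$, $\sigma\in\{-1,1\}^k$, where $z_i>\theta_i$ if $\sigma_i=1$ and $z_i\le\theta_i$ otherwise. Fix $\sigma$ and let

$$\Psi_j(z)=\prod_i\psi_{j_i}(\sigma_i(z_i-\theta_i)).$$

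On the cube, $\sum_j\Psi_j\le1_{O_\sigma}$, with equality $P$-almost everywhere. Also $P\Psi_j\le B2^{k-|j|}$. Therefore

$$(\mu-P)(O_\sigma)\ge\sum_{|j|\le m}(\mu-P)\Psi_j-Cb_m.$$

Since $\Psi_j(z)=(-1)^k\int1(z\le x)\,\partial\Psi_j(x)\,dx$, the sum on the right is at most $\int|G|w\,dx$ in absolute value, where $w=\sum_{|j|\le m}|\partial\Psi_j|$.

The term $|\partial\Psi_j|$ is at most $C2^{|j|}$ and is supported on a box in $[-2,3]^k$ of volume at most $2^{k-|j|}$. Almost every point lies in at most $2^k$ of these boxes. For $p>1$, with $p'$ the conjugate exponent, this gives

$$\int w^{p'}\le C\sum_{|j|\le m}2^{|j|(p'-1)}\le C2^{m(p'-1)}(m+1)^{k-1}.$$

For $p=1$ it gives $w\le C2^m$. In both cases $\|w\|_{L^{p'}}\le Cb_m/a_m$. By Hölder's inequality,

$$(\mu-P)(O_\sigma)\ge-Cb_m\big(1+\|G\|_{L^p([-2,3]^k)}/a_m\big).$$

The $2^k$ numbers on the left sum to zero, and one of them is $G(\theta)$. Hence

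$$\|G\|\le Cb_m\big(1+\|G\|_{L^p([-2,3]^k)}/a_m\big).$$

If $E|G(x)|^p\le a^p$ for all $x$, then $E\|G\|_{L^p([-2,3]^k)}\le5^{k/p}a$. Thus $E\|G\|\le Cb_m$.

*Lower bound.* Let $P$ be uniform. Let $\xi(u)=1$ for $|u|\le1/8$, let $\xi(u)=0$ for $|u|\ge1/4$, and let $\xi$ be linear in between. For $0<\gamma\le8^{-k}$ define

$$H(x)=\gamma2^{-m}\sum_{|j|=m}\prod_i\xi(2^{j_i}x_i).$$

The mixed derivatives of the terms are bounded by one and have disjoint supports, up to null sets. So $|\partial H|\le1$ almost everywhere.

Let $U$ be uniform on $[1/4,3/4]^k$, and let $s$ be an independent fair sign. Give $\mu$ the density $1+s\,\partial H(z-U)$ on the cube. Then $\mu\in\mathcal M(P)$ and $G(\theta)=sH(\theta-U)$. In particular,

$$\|G\|\ge H(0)=\gamma2^{-m}\binom{m+k-1}{k-1}\ge\gamma b_m/C.$$

For $l\in\{0,1,\dots\}^k$, consider the set on which $2^{-l_i-1}<4|x_i|\le2^{-l_i}$ for all $i$. These sets cover the support of $H$ up to a null set, and the $l$th has volume at most $2^{-|l|}$. On it, only terms with $j\le l$ contribute to $H$. There are no such terms if $|l|<m$, and at most $(r+1)^{k-1}$ if $|l|=m+r$. Hence

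$$E|G(\theta)|^p\le2^k\int H^p\le2^k\gamma^p2^{-mp}\sum_{r\ge0}(m+r+1)^{k-1}2^{-m-r}(r+1)^{(k-1)p}\le C\gamma^pa_m^p.$$

For a small constant $\gamma$ this is at most $a^p$. Therefore $W(a^p)\ge b_m/C$. ∎

## References

Andrews, D.W.K. (1987): "Consistency in Nonlinear Econometric Models: A Generic Uniform Law of Large Numbers," *Econometrica*, 55, 1465–1471.

Andrews, D.W.K. (1992): "Generic Uniform Convergence," *Econometric Theory*, 8, 241–257.

Beiglböck, M. and W. Schachermayer (2011): "Duality for Borel Measurable Cost Functions," *Transactions of the American Mathematical Society*, 363, 4203–4224.

Billingsley, P. and F. Topsøe (1967): "Uniformity in Weak Convergence," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 7, 1–16.

Blum, J.R. (1955): "On the Convergence of Empiric Distribution Functions," *Annals of Mathematical Statistics*, 26, 527–529.

DeHardt, J. (1971): "Generalizations of the Glivenko–Cantelli Theorem," *Annals of Mathematical Statistics*, 42, 2050–2055.

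Dworczak, P. and A. Kolotilin (2019): "The Persuasion Duality," arXiv:1910.11392.

Kamenica, E. and M. Gentzkow (2011): "Bayesian Persuasion," *American Economic Review*, 101, 2590–2615.

Kellerer, H.G. (1984): "Duality Theorems for Marginal Problems," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 67, 399–432.

Komlós, J. (1967): "A Generalization of a Problem of Steinhaus," *Acta Mathematica Academiae Scientiarum Hungaricae*, 18, 217–229.

Korovkin, P.P. (1960): *Linear Operators and Approximation Theory*. Delhi: Hindustan Publishing.

Newey, W.K. (1989): "Uniform Convergence in Probability and Stochastic Equicontinuity," Econometric Research Program Memorandum No. 342, Princeton University.

Newey, W.K. (1991): "Uniform Convergence in Probability and Stochastic Equicontinuity," *Econometrica*, 59, 1161–1167.

Niederreiter, H., R.F. Tichy and G. Turnwald (1990): "An Inequality for Differences of Distribution Functions," *Archiv der Mathematik*, 54, 166–172.

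Pötscher, B.M. and I.R. Prucha (1989): "A Uniform Law of Large Numbers for Dependent and Heterogeneous Data Processes," *Econometrica*, 57, 675–683.

Pötscher, B.M. and I.R. Prucha (1994): "Generic Uniform Convergence and Equicontinuity Concepts for Random Functions: An Exploration of the Basic Structure," *Journal of Econometrics*, 60, 23–63.

Stute, W. (1976): "On a Generalization of the Glivenko–Cantelli Theorem," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 35, 167–175.

Topsøe, F. (1977): "Uniformity in Convergence of Measures," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 39, 1–30.

van der Vaart, A.W. and J.A. Wellner (1996): *Weak Convergence and Empirical Processes*. New York: Springer.

van Handel, R. (2013): "The Universal Glivenko–Cantelli Property," *Probability Theory and Related Fields*, 155, 911–934.
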